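# The Sample Complexity of Linear Ensemble Methods for Multiclass Probability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many examples are needed to combine $P$ classifiers linearly into an estimate of the posterior probabilities of $Q$ classes whose cross-entropy is within $\epsilon$ of that of the best combination, with confidence $1-\delta$. The upper and lower bounds match up to universal constants in all four parameters, both for multivariate linear regression and for weighted averages. Nothing is assumed about the classifiers or the distribution. The main tool is a rule of succession for arbitrary convex models. In dimension $D$, it needs $O((D+\ln(D+1)\ln(1/\delta))/\epsilon)$ examples, even when the loss is unbounded and the model is misspecified. It also yields a form of structural risk minimization whose outputs are probabilities.

**Keywords:** Classifier combination, cross-entropy, sample complexity, exp-concave losses

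**Résumé**

Nous déterminons le nombre d'exemples nécessaires pour combiner linéairement $P$ classifieurs à $Q$ catégories avec une entropie croisée optimale à $\epsilon$ près, au niveau de confiance $1-\delta$. Les bornes inférieure et supérieure coïncident à des constantes universelles près, sans hypothèse sur les classifieurs ni sur la loi des observations. L'outil principal est une règle de succession valable pour tout modèle convexe.

**Mots-clés :** Combinaison de classifieurs, entropie croisée, complexité d'échantillonnage, pertes exp-concaves

## 1 Introduction

Guermeur and Paugam-Moisy [10] combine classifiers through a Multivariate Linear Regression (MLR) constrained to return probability vectors. They identify the cross-entropy as the natural training criterion. However, their bound on the sample complexity concerns the recognition rate only, and they ask for a control of capacity that preserves the estimation of probabilities. The difficulty is that the cross-entropy is unbounded: a rare event to which the combiner gives a tiny probability can dominate its risk.

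Optimal rates of aggregation are classical for the quadratic loss [20, 14]. For the cross-entropy, sequential methods give a rate $D\ln N/N$ in expectation, for $D$ parameters and $N$ examples [7, 11]. Sharper bounds assume bounded density ratios [8], or losses that are bounded and regular [13, 15, 19]. Covering numbers give the rates of well-specified models up to logarithmic factors [3]. Exact rates in probability without boundedness were obtained by Mourtada [16] for discrete distributions, and by Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [6] for a density that is a mixture of finitely many known ones. These two results are the closest to ours. Both require the true distribution to belong to the model, which can hardly be expected of a combination of classifiers.

We compute here the sample complexity of the MLR model, with no assumption, up to universal constants. Section 2 states the result. Section 3 deals with few classifiers. It extends the rate of [16, 6] to misspecified models, to all compact convex parameter sets and to all continuous exp-concave losses. Section 4 shows that with many classifiers, the convex program of [10] is optimal once its solution is smoothed. Section 5 proves the lower bounds, and Section 6 treats Structural Risk Minimization (SRM).

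## 2 Specification of the estimation problem

Let $U$ be the simplex of probability vectors of $\mathbb R^Q$, with vertices $e_1,\dots,e_Q$. An example is a pair $z=(x,y)$, where $y\in\{1,\dots,Q\}$ is the category and $x=(f_1,\dots,f_P)\in U^P$ lists the outputs of the classifiers. The examples are independent, with a common unknown distribution.

The feasible set $V$ of [10] consists of the non-negative arrays $v=(v_{c,l,m})\in\mathbb R^{PQ^2}$ of total sum $Q$ such that $\lambda_l=\sum_c v_{c,l,m}$ does not depend on $m$. The corresponding combiner is

$$g_v(x)=\sum_{l=1}^P\lambda_lM_lf_l ,$$

where the $\lambda_l$ sum to one and each $M_l$ is a $Q\times Q$ matrix whose columns belong to $U$. The *weighted averages* form the subset $W\subset V$ on which every $M_l$ is the identity. We write $h_v(z)$ for the probability that $g_v(x)$ gives to $y$. The cross-entropy is $J(v)=-\mathbb E\ln h_v(z)$.

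**Problem 1** *Given $K\subset V$ and $N$ examples, return $\hat v\in V$ such that, whatever the distribution, $J(\hat v)\le\min_KJ+\epsilon$ with probability at least $1-\delta$.*

**Definition 1** *The sample complexity $N_K(\epsilon,\delta)$ is the smallest $N$ for which some procedure, possibly randomized, solves Problem 1.*

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Theorem 1** *Let $P\ge1$, $Q\ge2$, $0<\epsilon\le10^{-4}$ and $0<\delta\le1/8$. Then*

$$N_V(\epsilon,\delta)\asymp\frac{Q^2\ln\bigl(1+\min(P\epsilon,Q)\bigr)+Q\ln(1+P\epsilon/Q)}{\epsilon^2}+\frac{\ln\bigl(Q\min(P,1/\epsilon)\bigr)\ln(1/\delta)}{\epsilon}\tag{1}$$

*and, if $P\ge2$,*

$$N_W(\epsilon,\delta)\asymp\frac{Q\ln(1+P\epsilon/Q)}{\epsilon^2}+\frac{\ln\bigl(\min(P,Q/\epsilon)\bigr)\ln(1/\delta)}{\epsilon}.\tag{2}$$

*The lower bounds hold even if the true posterior probabilities are computed by an element of $V$, respectively $W$. The first fraction of each formula remains a lower bound for procedures that may return any function from $U^P$ to $U$.*

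Thus misspecification costs at most a constant factor. At fixed confidence, nonlinear combiners save at most a constant factor. The first fraction of (1) is of order $PQ^2/\epsilon$ up to $P=1/\epsilon$, and beyond this point it grows only logarithmically with $P$.

The upper bounds are best proved in a wider setting.

**Definition 2** *A concave model is a family of measurable functions $h_v$ with values in $[0,1]$, indexed by a finite-dimensional compact convex set $K$, such that $v\mapsto h_v(z)$ is continuous and concave for every $z$. Its risk $J(v)=-\mathbb E\ln h_v(z)$ is assumed not to be identically infinite.*

For $K=V$, the last condition always holds, since $V$ contains a combiner $v^0$ whose outputs all equal $1/Q$. For a subset of $V$ on which it fails, Problem 1 is trivial.

By Fatou's lemma, $J$ has a minimizer $u$ on $K$, and $h_u>0$ almost surely. For $0<\eta\le1/2$, put

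$$r_v=h_v/h_u,\qquad A_\eta(v)=\frac{1-\mathbb E\,r_v^\eta}{\eta}.$$

The next lemma gathers the optimality condition for log-optimal portfolios [2] and a comparison of risks of the kind used in [9]. We write $\ln_+=\max(\ln,0)$.

**Lemma 1** *For every $v\in K$, $\mathbb E\,r_v\le1$. The function $A_\eta$ is convex and non-negative, and for every $R\ge1$,*

$$J(v)-J(u)\le2R^\eta A_\eta(v)+\mathbb E\ln_+\frac1{Rr_v}.\tag{3}$$

By concavity and the optimality of $u$, we have $\mathbb E\,s^{-1}\ln(1+s(r_v-1))\le0$ for $0<s\le1/2$. The integrand is bounded below and increases to $r_v-1$ as $s$ decreases to $0$. Hence $\mathbb E\,r_v\le1$, and $A_\eta\ge0$ by Jensen's inequality. The convexity of $A_\eta$ follows from the concavity of $v\mapsto h_v^\eta$.

Let $\psi_0(r)=r-1-\ln r$ and $\psi_\eta(r)=r-1+(1-r^\eta)/\eta$. Both vanish at $1$ together with their derivatives, and $\psi_0''/\psi_\eta''=r^{-\eta}/(1-\eta)$. Therefore $\psi_0\le2R^\eta\psi_\eta$ on $[1/R,\infty)$. For $r<1/R$, we have $\psi_0(r)\le\psi_0(1/R)+\ln(1/(Rr))$ and $\psi_\eta(1/R)\le\psi_\eta(r)$. In all cases,

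$$\psi_0(r)\le2R^\eta\psi_\eta(r)+\ln_+\frac{1}{Rr}.$$

Inequality (3) follows, because $J(v)-J(u)$ and $A_\eta(v)$ exceed $\mathbb E\psi_0(r_v)$ and $\mathbb E\psi_\eta(r_v)$ by the same non-negative amount $1-\mathbb E\,r_v$. $\square$

## 3 Training with few classifiers

Maximum likelihood is not optimal in this regime, even after mixing with $v^0$. Take $P=1$, $Q=2$ and $N\ge2$. With probability $1-1/N$, let the classifier output $e_1$ and let $y=1$. Otherwise, let it output $e_2$ and let $y$ be uniform. With probability at least $1/e$, the second case occurs exactly once in the sample. If $v^0$ receives weight $\beta$, the excess risk is then at least $\beta/4+\ln(1/(2\beta))/(2N)$. This exceeds $\ln(N/4)/(2N)$ for every $\beta$. The following theorem removes the logarithm.

**Theorem 2** *For every concave model with $\dim K=D\ge1$, every $N\ge1$ and every $\delta\in(0,1)$, there is an estimator $\hat v\in K$ such that, for every distribution, with probability at least $1-\delta$,*

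$$J(\hat v)-\min_KJ\le\frac{14}N\Bigl[4(D+1)+\bigl(5+\ln(D+1)\bigr)\ln\frac2\delta\Bigr].$$

We identify the affine hull of $K$ with $\mathbb R^D$ and put $\nu=D+1$. Let $\mathcal A\subset\mathbb R^\nu$ be the cone of affine functions that are non-negative on $K$. For $v$ in the interior of $K$, define

$$\frac1{\rho(v)}=\int_{\mathcal A}e^{-\phi(v)}\,d\phi,\qquad R(v)=\sup_{\phi\in\mathcal A\setminus\{0\}}\frac{\phi(u)}{\phi(v)}.$$

The integral is the Koszul–Vinberg characteristic function, which underlies the universal barrier of [17]. Both quantities are finite, because $\phi(v)$ is at least a positive multiple of $\|\phi\|$ on $\mathcal A$. The function $\rho$ is bounded, because $\mathcal A$ has non-empty interior and $K$ is compact.

The function $R$ is convex and at least $1$. Taking for $\phi$ a supporting affine function of $w\mapsto h_w(z)$ at $v$, we see that

$$h_u\le R(v)\,h_v.\tag{4}$$

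In particular, almost surely, $h_v(z)>0$ throughout the interior of $K$.

Let $\alpha=0$ or $\alpha\ge1$. Let $\pi_n$ be the probability measure on the interior of $K$ with density proportional to

$$\rho(v)^\alpha\prod_{i=1}^nh_v(z_i),$$

and let $b_n$ be its barycentre. With $t=\ln(2/\delta)$, the estimator of Theorem 2 is the average of the $b_n$ over $N/2<n\le N$, for $\alpha=1+t/\nu$.

The theorem is a consequence of a deterministic leave-one-out inequality.

**Lemma 2** *Let $\kappa=D+\alpha\nu$, and let $b^{(i)}$ be the barycentre computed from $z_1,\dots,z_n$ with $z_i$ removed. Then*

$$\sum_{i=1}^n\frac{h_u(z_i)}{h_{b^{(i)}}(z_i)}+\alpha R(b_n)\le n+\kappa.$$

The proof is an infinitesimal version of the shrinking argument of [4]. For $\tau>0$, put $v_\tau=(v+\tau u)/(1+\tau)$. We first show that

$$\rho(v_\tau)\ge(1+\tau)^{-\nu}\bigl(1+\tau R(v)\bigr)\rho(v).\tag{5}$$

Draw $\phi$ from $\mathcal A$ with density $\rho(v)e^{-\phi(v)}$, and fix $\phi_0\in\mathcal A$ with $\phi_0(v)=1$. For $s\ge0$, the subset $s\phi_0+\mathcal A$ of $\mathcal A$ has probability $e^{-s}$, and on it $\phi(u)\ge s\phi_0(u)$. So $\phi(u)$ stochastically dominates $\phi_0(u)$ times a standard exponential variable. The mean of $e^{-\tau\phi(u)}$ is therefore at most $1/(1+\tau\phi_0(u))$. By a change of scale in $\mathcal A$, this mean equals $(1+\tau)^{-\nu}\rho(v)/\rho(v_\tau)$. Optimizing over $\phi_0$ gives (5).

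The map $v\mapsto v_\tau$ sends the interior of $K$ into itself and has Jacobian $(1+\tau)^{-D}$. Moreover $h_{v_\tau}\ge(h_v+\tau h_u)/(1+\tau)$. Since the image of this map has $\pi_n$-measure at most one,

$$(1+\tau)^{n+\kappa}\ge\int\bigl(1+\tau R(v)\bigr)^\alpha\prod_{i=1}^n\Bigl(1+\tau\frac{h_u(z_i)}{h_v(z_i)}\Bigr)d\pi_n(v)\ge1+\tau\int\Bigl(\alpha R(v)+\sum_{i=1}^n\frac{h_u(z_i)}{h_v(z_i)}\Bigr)d\pi_n(v).$$

Letting $\tau$ tend to $0$ shows that the last integral is at most $n+\kappa$. By convexity, $\int R\,d\pi_n\ge R(b_n)$. If $\pi^{(i)}$ denotes the measure built without $z_i$, concavity gives

$$\int\frac{d\pi_n(v)}{h_v(z_i)}=\Bigl(\int h_v(z_i)\,d\pi^{(i)}(v)\Bigr)^{-1}\ge\frac1{h_{b^{(i)}}(z_i)}.\qquad\square$$

We now prove Theorem 2. The use of a backward and a forward martingale over the last part of the sample comes from [1], and suffix averages were applied to discrete distributions in [12]. Those works control bounded losses. Lemma 2 bounds an exponential moment directly, which is why no boundedness is needed here.

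Let $m=\lfloor N/2\rfloor$, introduce an additional example $z_{N+1}$ for the analysis, and put $X_n=-\ln r_{b_{n-1}}(z_n)$. Let $\mathcal S_n$ be the $\sigma$-field of events invariant under the permutations of $z_1,\dots,z_n$. These $\sigma$-fields decrease with $n$. The variable

$$Y_n=\exp\Bigl(X_n+\frac{\alpha R(b_n)-\kappa}n\Bigr)$$

is $\mathcal S_{n-1}$-measurable, and $b_n$ is $\mathcal S_n$-measurable. By exchangeability and Lemma 2,

$$\mathbb E\bigl[e^{X_n}\mid\mathcal S_n\bigr]\le1+\frac{\kappa-\alpha R(b_n)}n,\tag{6}$$

so that $\mathbb E[Y_n\mid\mathcal S_n]\le1$. Conditioning successively on $\mathcal S_{m+1},\dots,\mathcal S_{N+1}$ gives $\mathbb E\prod_{n=m+1}^{N+1}Y_n\le1$. Since $\sum_{n=m+1}^{N+1}1/n\le2$, Markov's inequality shows that, with probability at least $1-e^{-t}$,

$$\sum_{n=m+1}^{N+1}\Bigl(X_n+\frac{\alpha R(b_n)}n\Bigr)\le2\kappa+t.\tag{7}$$

In the forward direction,

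$$\mathbb E[e^{-\eta X_n}\mid z_1,\dots,z_{n-1}]=1-\eta A_\eta(b_{n-1})\le e^{-\eta A_\eta(b_{n-1})}.$$

Hence, with probability at least $1-e^{-t}$,

$$\sum_{n=m+1}^{N+1}\bigl(A_\eta(b_{n-1})-X_n\bigr)\le t/\eta.\tag{8}$$

Choose $1/\eta=\Lambda=2+\ln\nu$, and note that $\kappa\le2\nu+t$. Adding (7) and (8) and dropping non-negative terms, we obtain, with probability at least $1-\delta$,

$$\sum_{n=m+1}^N\Bigl(A_\eta(b_n)+\frac{\alpha R(b_n)}N\Bigr)\le\Gamma,\qquad\text{where }\Gamma=4\nu+(3+\Lambda)t\le(3+\Lambda)\alpha\nu.$$

This sum has at least $N/2$ terms. By convexity, $A_\eta(\hat v)\le2\Gamma/N$ and

$$R(\hat v)\le2\Gamma/\alpha\le2(3+\Lambda)e^{\Lambda-2}\le e^{5\Lambda/4},$$

where the last inequality holds for all $\Lambda\ge2$. Apply (3) with $R=R(\hat v)$. Its last term vanishes by (4), and we get $J(\hat v)-J(u)\le4e^{5/4}\Gamma/N\le14\Gamma/N$. $\square$

If $P\epsilon\le1$, Theorem 2 with $K=V$ and $D+1\le PQ^2$ gives

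$$N_V(\epsilon,\delta)\lesssim\frac{PQ^2+\ln(PQ)\ln(1/\delta)}{\epsilon},$$

which is the upper bound in (1). If $P\epsilon\le Q$, the choice $K=W$, with $D=P-1$, gives the upper bound in (2).

## 4 Training with many classifiers

When $P$ is large, the dimension overestimates the capacity. It is replaced by a count that plays the part of a growth function.

**Definition 3** *For a finite set $\mathcal E\subset V$, let $\Pi(q)$ be the number of distinct sums of $q$ elements of $\mathcal E$, repetitions being allowed.*

**Theorem 3** *Suppose that the convex hull $K$ of $\mathcal E$ contains $v^0$. Let $k\ge Q$ be an integer and let $\gamma\ge1$ satisfy*

$$\ln\Pi(q)\le q\gamma\bigl(1+\ln(k/q)\bigr)\qquad(1\le q\le k).\tag{9}$$

*Let $\hat v$ be any minimizer on $K$ of the empirical cross-entropy, and let $\tilde v=(k\hat v+Qv^0)/(k+Q)$. With probability at least $1-\delta$,*

$$J(\tilde v)-\min_KJ\lesssim\frac Qk+\frac{k\gamma+\ln k\,\ln(2/\delta)}N.$$

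The proof starts with Maurey's sampling argument, as used for the quadratic loss in [20, 14]. One application of it would leave a factor $\ln k$ in front of $k\gamma$. We remove this factor by showing that the sets on which $\hat v$ is grossly wrong are described by much shorter sums.

Write $\hat h=h_{\hat v}$ and $t=\ln(2/\delta)$. Let $\mathbb E_N$ denote the mean over the sample, and put $G=\mathbb E_N\ln(\hat h/h_u)$. Lemma 1, applied to the empirical distribution, gives $\mathbb E_N(h_v/\hat h)\le1$ for all $v\in K$. The choices $v=v^0$ and $v=u$ yield

$$\mathbb E_N(1/\hat h)\le Q,\qquad0\le\mathbb E_N\psi_0(h_u/\hat h)\le G.\tag{10}$$

Draw independent elements of $\mathcal E$ with mean $\hat v$, and let $\mathbb E'$ denote the expectation over these draws. Let $S_q(z)$ be the sum of the values $h_w(z)$ over the first $q$ draws $w$. Then $\mathbb E'S_q=q\hat h$. The function $S_q$ belongs to a set of at most $\Pi(q)$ functions that does not depend on the sample.

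*First step: a bound on $A_{1/2}$.* The function $(S_k+1)/(k+Q)$ equals $h_{\bar v}$ for a random $\bar v\in K$ with $\mathbb E'\bar v=\tilde v$. Since $s^a\le1-(1-s)a$ for $s\in(0,1]$ and $a\in[0,1]$, at every sample point we have

$$\mathbb E'\frac1{S_k+1}=\int_0^1\mathbb E's^{S_k}\,ds\le\int_0^1\bigl(1-(1-s)\hat h\bigr)^k ds\le\frac1{k\hat h}.$$

By Jensen's inequality, $\mathbb E'\ln(\hat h/h_{\bar v})\le Q/k$.

For a fixed $v$, the product $\prod_ir_v(z_i)^{1/2}$ has mean at most $e^{-NA_{1/2}(v)/2}$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$, all possible values of $\bar v$ satisfy

$$A_{1/2}(\bar v)\le\mathbb E_N\ln(h_u/h_{\bar v})+2(k\gamma+t)/N.$$

Applying $\mathbb E'$ and using the convexity of $A_{1/2}$, we find

$$A_{1/2}(\tilde v)+G\le\Delta,\qquad\text{where }\Delta=\frac Qk+\frac{2(k\gamma+t)}N.\tag{11}$$

*Second step: gross errors.* For $j\ge2$ and $\xi=2^j$, let

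$$Z_j=\{z:h_u(z)\ge\xi^4(\hat h(z)+1/k)\}.$$

This set is empty unless $\xi^4\le k$, which we now assume. Put $q=\lceil k/\xi\rceil\le2k/\xi$, and let $T(z)$ be the indicator of

$$h_u(z)\ge\xi^4/k\quad\text{and}\quad S_q(z)\le2qh_u(z)/\xi^4.$$

By Markov's inequality, $\mathbb E'T\ge1/2$ on $Z_j$.

Consider a sample point at which $\xi^4/k\le h_u\le\xi\hat h$. There $\hat h\ge\xi^3/k$, and $T=1$ implies $S_q\le q\hat h/2$. Chernoff's bound gives

$$\mathbb E'T\le e^{-q\hat h/8}\le\frac{64}{(q\hat h)^2}\le\frac{64}{\xi k\hat h}.$$

By (10), the proportion of sample points at which $h_u>\xi\hat h$ is at most $G/\psi_0(\xi)\le4G/\xi$. At the remaining points $T=0$. Thus (10) and (11) give $\mathbb E_N\mathbb E'T\le68\Delta/\xi$.

A fixed indicator $T$ satisfies $\mathbb Ee^{-T}\le e^{-\mathbb ET/2}$. Hence, with probability at least $1-e^{-t-j}$, all the possible indicators satisfy

$$\mathbb ET\le2\,\mathbb E_NT+2\bigl(\ln\Pi(q)+t+j\bigr)/N.$$

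Applying $\mathbb E'$ and (9), we bound the probability that a new example falls in $Z_j$:

$$\mathbb P(Z_j)\le272\,\Delta\,2^{-j}+\frac4N\bigl(2k\gamma(1+j)2^{-j}+t+j\bigr).$$

The exceptional events of the two steps have total probability at most $2e^{-t}=\delta$. Outside them, we sum over $2\le j\le\frac14\log_2k$ and use $\ln^2k\lesssim k$ to get

$$\sum_{j\ge2}\mathbb P(Z_j)\lesssim\Delta+\frac{t\ln k}N.\tag{12}$$

*Third step: conclusion.* As $k\ge Q$, we have $h_{\tilde v}\ge(\hat h+1/k)/2$. So $r_{\tilde v}(z)\le2^{-4j-1}$ implies $z\in Z_j$, and consequently

$$\ln_+\frac1{2^9\,r_{\tilde v}}\le4\ln2\sum_{j\ge2}\mathbf 1_{Z_j}.$$

The theorem follows from (3) with $\eta=1/2$ and $R=2^9$, together with (11) and (12). $\square$

It remains to compute $\gamma$. Take $k=\lceil CQ/\epsilon\rceil$, where $C\ge1$ is a large enough universal constant. By Theorem 3, a sample size of order

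$$\frac{Q\gamma}{\epsilon^2}+\frac{\ln(Q/\epsilon)\ln(1/\delta)}\epsilon\tag{13}$$

solves Problem 1. For $q\le k$, the logarithm of the number of multisets of $q$ objects chosen among $M$ is at most

$$q\ln\bigl(e(1+M/q)\bigr)\le q\ln\bigl(e(1+M/k)\bigr)\bigl(1+\ln(k/q)\bigr).$$

As observed in [10], a vertex of $V$ involves a single classifier. More precisely, $V$ is the convex hull of the set $\mathcal E$ of the $PQ^Q$ combiners that select one classifier and relabel its categories by a map of $\{1,\dots,Q\}$ into itself. A sum of $q$ of them can be described in two ways.

- For each $m$, its entries $(v_{c,l,m})_{c,l}$ form a multiset of $q$ objects among $PQ$. So (9) holds with $\gamma=Q\ln(e(1+P\epsilon))$.
- It is determined by a multiset of $q$ classifiers and a list of $q$ maps. So (9) holds with $\gamma=Q\ln Q+\ln(e(1+P\epsilon/Q))$.

We substitute in (13) the first value when $1<P\epsilon\le Q$, and the second when $P\epsilon>Q$. This completes the upper bound in (1). For (2) with $P\epsilon>Q$, let $\mathcal E$ consist of $v^0$ and the $P$ classifiers, and take $\gamma=\ln(e(1+(P+1)\epsilon/Q))$. $\square$

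## 5 Lower bounds

We first establish the terms that do not involve $\delta$, for procedures that may return any function. Fix an integer $Q_1$ with $2\le Q_1\le Q$. In a *random vote*, the classifiers output independent uniform elements of $\{e_1,\dots,e_{Q_1}\}$. In the *neutral input*, they all output the mean $\bar e$ of these vectors.

For two functions with values in $U$, let $H^2(g,g')$ be the mean of $\sum_c(\sqrt{g_c}-\sqrt{g'_c})^2$ over a random vote. Let $\mathrm{KL}(g,g')$ be the mean of their Kullback–Leibler divergence. Then $H$ satisfies the triangle inequality, and $H^2\le\mathrm{KL}$. We use Fano's method in the following form.

**Lemma 3** *Let $\Sigma$ be a finite alphabet with at least two letters, and let $(g_\omega)_{\omega\in\Sigma^n}$ be combiners of $K$ that all map the neutral input to $\bar e$. Suppose that $H^2(g_\omega,g_{\omega'})\ge a$ whenever $\omega$ and $\omega'$ differ in more than $n/4$ positions. Suppose also that, for some function $g_0$, $\mathrm{KL}(g_\omega,g_0)\le b$ for all $\omega$. If $5\epsilon\le a$ and $\delta\le1/8$, then reaching accuracy $\epsilon$ with confidence $1-\delta$ requires*

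$$N\ge\frac{a\,n\ln|\Sigma|}{160\,b\,\epsilon}.$$

Draw $\omega$ uniformly. Let $x$ be a random vote with probability $\tau=5\epsilon/a$ and the neutral input otherwise, and draw $y$ from $g_\omega(x)$. The mutual information between $\omega$ and the sample is at most $N\tau b$.

The excess risk of a function $g$ is at least $\tau H^2(g_\omega,g)$. If it is at most $\epsilon$, then $H^2(g_\omega,g)<a/4$. Hence any two words for which a given $g$ succeeds agree in at least $3n/4$ positions. The proportion of such words is at most

$$\beta=\mathbb P\bigl(\mathrm{Bin}(n,1/|\Sigma|)\ge3n/4\bigr)\le\min\bigl(1/2,\ |\Sigma|^{-n/8}\bigr).$$

The second bound is Chernoff's. Its exponent, the binary divergence between $3/4$ and $1/|\Sigma|$, exceeds $0.13$ if $|\Sigma|=2$ and $\frac34\ln|\Sigma|-0.57$ otherwise.

Success thus has probability at least $7/8$, whereas it would have probability at most $\beta$ if $\omega$ were independent of the sample. The data processing inequality gives

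$$N\tau b\ge\tfrac78\ln(1/\beta)-0.38\ge\tfrac14\ln(1/\beta)\ge\tfrac1{32}\,n\ln|\Sigma|.\qquad\square$$

The separation $a$ will come from a moment computation.

**Lemma 4** *Suppose that, for a random vote and each $c\le Q_1$, the difference $d_c=g_c-g'_c$ is a sum of independent centred variables bounded in absolute value by $1/k$. If the variances $\sigma_c^2$ of the $d_c$ satisfy $\sigma_c^2\le2/(kQ_1)$ and $\sum_c\sigma_c^2\ge1/(8k)$, then*

$$H^2(g,g')\ge\frac{\min(1,Q_1/k)}{1792}.$$

Indeed, $\mathbb Ed_c^4\le\sigma_c^2(3\sigma_c^2+k^{-2})$. Hölder's inequality $\sigma_c^3\le\mathbb E|d_c|\,(\mathbb Ed_c^4)^{1/2}$ then gives

$$\mathbb E|d_c|\ge k\sigma_c^2\,(1+6k/Q_1)^{-1/2}.$$

We sum over $c$ and use $H^2\ge\frac14(\mathbb E\|g-g'\|_1)^2$. $\square$

Put $L=\lfloor10^{-4}/\epsilon\rfloor$, so that $1\le L\le1/\epsilon$ and $L\asymp1/\epsilon$. Both constructions below satisfy $k\le LQ_1$ and $b\le2\min(1,Q_1/k)$. Lemma 4 then gives $a\ge5\epsilon$ and $a\gtrsim b$, so Lemma 3 yields

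$$N\gtrsim n\ln|\Sigma|/\epsilon.\tag{14}$$

*The cost of selecting the classifiers.* Let $P\ge2$ and $Q_1=Q$. Form $k$ disjoint groups of $B\ge2$ classifiers. A word $\omega\in\{1,\dots,B\}^k$ picks one classifier in each group, and $g_\omega$ is their mean, which belongs to $W$. If two words differ in $n'>k/4$ positions, then $\sigma_c^2=2n'(1-1/Q)/(k^2Q)$, and Lemma 4 applies.

With $g_0=\bar e$, bounding the divergence by the $\chi^2$ distance allows $b=Q/k$. Taking for $g_0$ the mean of the $kB$ classifiers allows $b=\ln B$. We distinguish two cases.

- If $P<2LQ$, take $B=2$ and $k=\lfloor P/2\rfloor$. Then (14) gives $N\gtrsim P/\epsilon$.
- If $P\ge2LQ$, take $k=LQ$ and $B=\lfloor P/k\rfloor$. Then (14) gives $N\gtrsim Q\ln B/\epsilon^2$, and $B^2\ge1+P/k\ge1+P\epsilon/Q$.

In both cases $N\gtrsim Q\ln(1+P\epsilon/Q)/\epsilon^2$, for $K=W$ as well as for $K=V$. When $P=1$, this term of (1) is dominated by the one we treat next.

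*The cost of mixing the categories.* Let $2\le B\le Q$. Let $\Sigma$ be a maximal set of $B\times B$ permutation matrices, any two of which differ in more than $B/4$ rows. At most $B^{B/4}$ permutation matrices differ from a given one in at most $B/4$ rows, and $B!\ge B^{B/2}$. Therefore $|\Sigma|\ge B^{B/4}>1$.

Put $s=\lfloor Q/B\rfloor$ and $Q_1=sB$. We give equal weights to $P_1\le P$ classifiers and set $k=P_1s$. For each of these classifiers, the restriction of $M_l$ to the first $Q_1$ categories is an $s\times s$ array of blocks, each block being an element of $\Sigma$ divided by $s$. This restriction is doubly stochastic. The remaining columns are fixed arbitrarily. The blocks form a word of length $n=P_1s^2$.

Consider two words that differ in more than $n/4$ blocks. The difference $d_c$ is a sum of $P_1$ independent centred variables with values in $\{0,\pm1/k\}$. Let $n_c\le k$ be the number of blocks in which row $c$ differs. Then

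$$\sigma_c^2=\frac{2n_c}{k^2Q_1},\qquad\sum_cn_c\ge\frac n4\cdot\frac B4=\frac{kQ_1}{16},$$

so Lemma 4 applies. The vectors $M_lf_l$ are independent, with mean $\bar e$ and squared norm $1/s$. The $\chi^2$ distance to $g_0=\bar e$ thus allows $b=Q_1/k=B/P_1$. Since $s\ge Q/(2B)$, inequality (14) gives, whenever $B/2\le P_1\le LB$,

$$N\gtrsim\frac{P_1Q^2\ln B}{B\epsilon}.$$

If $P<2L$, take $B=2$ and $P_1=P$. Otherwise, take $B=\min(\lfloor P/L\rfloor,Q)$ and $P_1=LB$, and note that $B^2\ge1+\min(P\epsilon,Q)$. In both cases,

$$N\gtrsim Q^2\ln\bigl(1+\min(P\epsilon,Q)\bigr)/\epsilon^2.$$

*The cost of confidence.* As in [16], we use an event that the sample may miss. Let $z_0=(x_0,1)$, where all the classifiers output $e_1$ in $x_0$. Consider finitely many examples $\zeta_i$ and a number $\mu\le0.51$. Put $\tau=2\epsilon/\ln(1/\mu)\le1/2$, and let the distribution $p_i$ give mass $1-\tau$ to $z_0$ and mass $\tau$ to $\zeta_i$. Suppose that:

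- $\min_KJ=0$ under every $p_i$;
- for every $v\in V$ with $h_v(z_0)\ge1-2\epsilon$, the mean over $i$ of $h_v(\zeta_i)$ is at most $\mu$.

A combiner with $h_v(z_0)<1-2\epsilon$ fails under every $p_i$. Any other combiner has $h_v(\zeta_i)<\sqrt\mu$, and hence $J(v)>\epsilon$, for a proportion at least $1-\sqrt\mu\ge1/4$ of the indices. With probability $(1-\tau)^N\ge e^{-2\tau N}$, the sample contains only $z_0$, and the law of the output then does not depend on $i$. So $\delta\ge e^{-2\tau N}/4$. As $\delta\le1/8$, this gives

$$N\gtrsim\ln(1/\mu)\ln(1/\delta)/\epsilon.$$

For $P\ge2$, index the examples by the pairs $(l,c)$ with $c\ge2$. In $\zeta_{l,c}$, classifier $l$ outputs $e_c$, the others output $e_1$, and the category is $c$. Classifier $l$ has zero risk. Since $h_v(\zeta_{l,c})\le\lambda_l+h_v(x_0,c)$, we may take $\mu=1/P+2\epsilon/(Q-1)$. Then $\ln(1/\mu)\gtrsim\ln\min(P,Q/\epsilon)$. This completes (2), and the same bound holds for $K=V$.

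For $K=V$ and any $P$, we can also index the examples by $c\in\{1,\dots,Q\}$. In $\zeta_c$, the first classifier outputs $e_2$, the others output $e_1$, and the category is $c$. A relabelling of the first classifier has zero risk, and we may take $\mu=1/Q$. The larger of the two bounds gives the last term of (1). Theorem 1 is proved. $\square$

## 6 Complexity control

The structures suggested in [10], such as upper limits on the coefficients, are families of convex subsets of $V$. Lemma 2 provides SRM over any such family, with a penalty that contains no logarithm of the sample size.

**Theorem 4** *Let $K_1,K_2,\dots$ be non-empty compact convex subsets of $V$, of dimensions $D_j$, and let $w_j>0$ satisfy $\sum_jw_j\le1$. There is an estimator $\hat v\in V$ such that, for every distribution,*

$$\mathbb EJ(\hat v)\le\inf_j\Bigl\{\min_{K_j}J+\frac{2\bigl(D_j+\ln(1/w_j)\bigr)}N\Bigr\}.$$

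Taking $\alpha=0$ in (6) and applying Jensen's inequality, we obtain for any concave model

$$\mathbb EJ(b_n)-\min_KJ\le\ln\Bigl(1+\frac D{n+1}\Bigr).\tag{15}$$

For the estimation of a discrete distribution, $b_n$ is Laplace's rule of succession and (15) is its classical risk bound.

Let $v_j$ be this barycentre on $K_j$, computed from the first $n=\lfloor N/2\rfloor$ examples. Here and below, an arbitrary point is used if the likelihood vanishes identically. We combine the $v_j$ by the progressive mixture rule [5, 21].

Normalize the $w_j$, which can only increase them. Denote the other examples by $z'_1,\dots,z'_{N-n}$, and add a further one for the analysis. For $0\le i\le N-n$, let $c_i$ be the mean of the $v_j$ with weights proportional to $w_j\prod_{i'\le i}h_{v_j}(z'_{i'})$. Let $\hat v$ be the average of the $c_i$. By linearity, the following product telescopes:

$$\prod_{i=1}^{N-n+1}h_{c_{i-1}}(z'_i)=\sum_jw_j\prod_{i=1}^{N-n+1}h_{v_j}(z'_i).$$

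Keep one term of the sum, take logarithms and expectations, and use the convexity of $J$. This gives

$$\mathbb EJ(\hat v)\le\mathbb EJ(v_j)+\frac{\ln(1/w_j)}{N-n+1},$$

and (15) concludes the proof. $\square$

For instance, let the $K_j$ correspond to the non-empty subsets of classifiers, with weight $2^{-s}/\binom Ps$ for a subset of size $s$. Then, for all $s$ at once, the expected risk of $\hat v$ exceeds that of the best combination of $s$ classifiers by at most $2s(Q^2+\ln(2eP/s))/N$.

## 7 Discussion

Theorem 1 quantifies the compromise between capacity and robustness discussed in [10]. At fixed confidence, the MLR model needs about $Q^2$ times as many examples as weighted averages when $P\le1/\epsilon$. The two sample complexities become comparable once $\ln(P\epsilon/Q)$ reaches $Q\ln Q$, since selecting the classifiers then costs as much as mixing their categories.

The guarantees carry over to Bayes' estimated decision rule. By Pinsker's inequality, its error exceeds the Bayes error by at most $\sqrt{2(\epsilon+\epsilon_0)}$, where $\epsilon_0$ is the mean Kullback–Leibler divergence from the true posterior probabilities to the best combiner. This is a different statement from the uniform bound on the recognition rate in [10], and neither implies the other.

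Theorem 2 is not specific to ensembles. Let $\ell$ be a loss such that $e^{-\beta\ell(v,z)}$ is continuous, concave and not identically zero in $v$. Dividing this function by its maximum over $K$ gives a concave model, so the excess risk for $\ell$ obeys the bound of Theorem 2 divided by $\beta$. This covers misspecified mixtures of densities and log-optimal portfolios, with no bound on the loss or its derivatives. Formula (2) with $P=D+1$ shows that neither the term $D$ nor the factor $\ln(D+1)$ can be improved in general.

Two questions remain. We have proved the dependence on $P$ of the confidence terms only for procedures whose output lies in $V$, and a nonlinear combiner might reduce it. In addition, the estimator of Section 3 requires integration over $K$. It would be useful to know whether a single convex program can attain the same bound.
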